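# Sharp Limits on Gradient Estimation for Distributionally Robust Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how cheaply one can estimate an $\epsilon$-subgradient of a $\phi$-divergence robust loss, and how many data queries any algorithm needs to minimize an average of such losses. Both answers are governed by one explicit function of $\phi$. For the $\chi^2$ divergence, minimization takes $\Theta(\epsilon^{-4})$ queries on large datasets, so no debiasing scheme improves on biased mini-batches. For Cressie–Read divergences of order $\nu>1$, the optimal exponent is $2+\nu/(\nu-1)$. When $\nu>2$, a new log-barrier multi-level estimator attains it up to logarithms. The lower bounds hold for affine losses and all adaptive randomized algorithms.

## 1 Introduction

Ghosh and Squillante (2020) propose a multi-level Monte Carlo gradient estimator for distributionally robust learning (DRL). It is unbiased and keeps no state between iterations. Under restrictions on the radius and the data, they bound its expected cost and its variance by constants. An estimator with these properties would make a robust loss as easy to use as an ordinary one. In particular, stochastic gradient descent (SGD) would minimize an average of arbitrarily many robust losses with $O(\epsilon^{-2})$ data queries. We determine how much of this is possible without the restrictions, even when bias is allowed.

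Our setting is as follows. Write $\langle\cdot\rangle$ for the average over a finite list of data points. Given a divergence function $\phi$ and a radius $\rho>0$, call a weight vector $w$ *feasible* if $w\ge0$, $\langle w\rangle=1$ and $\langle\phi(w)\rangle\le\rho$. For $J$ groups of $N$ points each, define

$$
R_j(\theta)=\max_{w\text{ feasible}}\frac1N\sum_{i=1}^N w_i\,l(\theta,\xi_{j,i}),
\qquad F(\theta)=\frac1J\sum_{j=1}^J R_j(\theta). \tag{1}
$$

The case $J=1$ is the problem of Ghosh and Squillante. Larger $J$ arises when robustness is required within each task or stratum, or for each anchor in contrastive learning (Qiu et al., 2023).

The domain $\Theta$ is a compact convex subset of the Euclidean unit ball of $\mathbb R^d$. On $\Theta$, each loss is convex, takes values in $[0,1]$, and has gradient of norm at most $1$. A *query* returns the value and gradient of one loss at one parameter. We count only queries, and study two quantities, both worst case over the dimension, the domain and the data.

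The first is $\mathcal Q(\epsilon,N)$, the least expected number of queries with which a randomized algorithm guarantees $\mathbb EF(\hat\theta)-\min F\le\epsilon$ for every $J$.

The second concerns a single group, with robust loss $R$. An *$\epsilon$-estimator* is a randomized procedure that receives $\theta$, makes $T$ queries, and returns a vector $G$ such that

$$
R(\theta')\ge R(\theta)+(\mathbb EG)^{\top}(\theta'-\theta)-\epsilon
\qquad\text{for all }\theta'\in\Theta. \tag{2}
$$

Unbiased estimators satisfy (2) with $\epsilon=0$. Let $\mathcal W(\epsilon,N)$ be the infimum of $\bar T\bar V$ over $\epsilon$-estimators that always satisfy $\mathbb ET\le\bar T$ and $\mathbb E\|G\|^2\le\bar V$, where $\bar V\ge1$.

Levy et al. (2020) construct multi-level estimators with polylogarithmic cost for conditional value at risk and for the $\chi^2$ *penalty*. They show that their estimator fails for the $\chi^2$ *constraint*, which does not exclude other estimators. For a single $\chi^2$ ball they instead search over the Lagrange multiplier and obtain $\tilde O(\epsilon^{-3})$ queries. Duchi and Namkoong (2021) prove single-ball lower bounds, of order $\epsilon^{-2}$ for $\chi^2$. Li (2026) gives bounds for estimating the value of one robust loss under general $\phi$.

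Problem (1) is also related to conditional and compositional optimization. Hu et al. (2020) obtain $O(\epsilon^{-4})$ for biased SGD on nonsmooth convex problems of that kind. Their lower bound concerns a prescribed biased oracle, so it does not exclude better use of the data. Wang and Yang (2025) prove an $\Omega(J\epsilon^{-2})$ bound for a class of first-order update schemes, using outer functions designed to be hard.

In this paper we show that both $\mathcal W$ and $\epsilon^2\mathcal Q$ behave like $\min\{N,n_\phi(\epsilon)\}$, where

$$
n_\phi(\epsilon)=\sup\{n\ge0:\ \phi(1+n\epsilon)\le n\rho\}\in(0,\infty]. \tag{3}
$$

Roughly, this is the size of the largest dataset in which the adversary can move mass $\epsilon$ onto one point. Theorem 3 gives the lower bound and Theorem 4 the upper bound. For $\chi^2$, Theorem 5 also determines the dependence on $\rho\le1$ up to absolute constants.

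The lower bound builds on the rare-event examples of Duchi and Namkoong, Levy et al., and Li. The scale (3) is essentially the rare-event term in Li's bound. Combining independent hard blocks is Assouad's method, and a block construction also appears in Wang and Yang. Our additional step is to show that a rare event worth only $\epsilon$ in value changes the slope of the robust loss by a constant, because it takes divergence budget away from the other points. The main new ingredient in the upper bound is a stability estimate for log-barrier weights. All proofs are in the appendix.

## 2 DRL Algorithm

We assume the following throughout.

**Assumption 1.** The function $\phi:(0,\infty)\to[0,\infty)$ is $C^2$, with $\phi''>0$ and $\phi(1)=0$. There is a constant $\kappa$ such that $s|\phi'(s)|\le\kappa(1+\phi(s))$ for all $s>0$. We set $\phi(0)=\phi(0+)$, which may be infinite.

The growth bound is the differential form of the continuity condition in Theorem 2 of Ghosh and Squillante. Integrating it gives

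$$
1+\phi(cs)\le\max\{c,1/c\}^{\kappa}\,(1+\phi(s)),\qquad c>0. \tag{4}
$$

By convexity, the set in (3) is an interval, and $n_\phi(\epsilon)\ge1/\epsilon$ whenever $\epsilon\phi(2)\le\rho$. Unless stated otherwise, constants depend only on $\phi$ and $\rho$, and $C$ may change from line to line.

Our outer loop is projected SGD, with one uniformly random group per step. It links the two complexity measures.

**Proposition 1.** For $0<\epsilon\le1$, we have $\mathcal Q(2\epsilon,N)\le5\epsilon^{-2}\,\mathcal W(\epsilon,N)$.

Next consider one group at a fixed $\theta$, and let $z$ be its vector of losses. Let $\hat R_M(\theta)$ be the robust loss, at the same radius $\rho$, of $M$ points sampled uniformly with replacement. For $0<s<1$ define

$$
\omega(s)=\max\Big\{y\in[0,1-s]:\ s\phi\big(1+\tfrac ys\big)+(1-s)\phi\big(1-\tfrac y{1-s}\big)\le\rho\Big\}.
$$

By Jensen's inequality, this is the largest extra mass that feasible weights can give to a fraction $s$ of the data.

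**Theorem 2.** For all $M$ and $\theta$,

$$
0\le R(\theta)-\mathbb E\hat R_M(\theta)\le
\eta_M:=\sup_{0<s<1}\omega(s)\min\Big\{1,\frac1{2\sqrt{Ms(1-s)}}\Big\}.
$$

If $w$ is feasible for the sample and $\langle wz\rangle\ge\hat R_M(\theta)-\epsilon'$, then $\langle w\nabla l\rangle$ is an $(\eta_M+\epsilon')$-estimator.

The proof refines the quantile argument of Levy et al. (2020, Proposition 1). For $\phi(s)=(s-1)^2$ we have $\omega(s)\le\sqrt{\rho s(1-s)}$, so $\eta_M\le\frac12\sqrt{\rho/M}$. Their bound has order $\sqrt{(1+\rho)\log M/M}$.

When $\phi''$ is nonincreasing, Theorem 2 already yields an optimal estimator. When $\phi''$ is nondecreasing, we combine the randomization of Giles (2008) and Blanchet and Glynn (2015) with the logarithmic barrier of interior-point methods. For a sample $\mathcal M$, the *barrier weights* maximize

$$
\langle wz\rangle+\epsilon\log\big(\rho-\langle\phi(w)\rangle\big)
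\qquad\text{over }w\ge0,\ \langle w\rangle=1. \tag{5}
$$

Write $\hat g(\mathcal M)=\langle w\nabla l\rangle$ for the resulting gradient.

> **Algorithm 1: Barrier multi-level estimator**
>
> **Input:** parameter $\theta$, accuracy $\epsilon$, number of levels $K$.
>
> 1. Draw $\tau\in\{1,\dots,K\}$ with probabilities $q_k=2^{-k}/(1-2^{-K})$.
> 2. Sample, uniformly with replacement, one point $\xi$ and a list $\mathcal M$ of $2^\tau$ points. Split $\mathcal M$ into halves $\mathcal M_l$ and $\mathcal M_r$.
> 3. Set $\Delta_\tau=\hat g(\mathcal M)-\frac12\big(\hat g(\mathcal M_l)+\hat g(\mathcal M_r)\big)$.
> 4. Return $G=\nabla l(\theta,\xi)+\Delta_\tau/q_\tau$.

Apart from sampling with replacement, there are three differences from the estimator of Ghosh and Squillante. They enlarge the radius on subsamples, whereas the barrier shrinks it by a data-dependent amount. Our geometric ratio is $1/2$, the excluded endpoint of their range. Finally, our levels stop at $2^K\asymp\epsilon^{-2}$ rather than at $N$.

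## 3 Theoretical Analysis

We begin with the lower bound. It places no restriction on the memory of the algorithm or on how it chooses its queries.

**Theorem 3.** There are $C,\epsilon_0>0$ such that, for all $0<\epsilon\le\epsilon_0$ and $N\ge4$,

$$
\mathcal Q(\epsilon,N)\ge\frac{\min\{N,n_\phi(C\epsilon)\}}{C\epsilon^2},
\qquad
\mathcal W(\epsilon,N)\ge\frac{\min\{N,n_\phi(C\epsilon)\}}{C}.
$$

The hard instances have affine losses and $d=J=\Theta(\epsilon^{-2})$.

Since $n_\phi(\epsilon)\ge1/\epsilon$, every divergence in our class needs $\Omega(\epsilon^{-3})$ queries on large groups. The next result matches Theorem 3 under a mild shape condition.

**Theorem 4.** Suppose that $\phi''$ is monotone. Put $\Lambda=1$ if it is nonincreasing, and $\Lambda=\log^2(1/\epsilon)$ otherwise. There are $C,\epsilon_0>0$ such that, for all $0<\epsilon\le\epsilon_0$ and all $N$,

$$
\mathcal W(2\epsilon,N)\le C\min\{N,\Lambda\,n_\phi(\epsilon)\},
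\qquad
\mathcal Q(4\epsilon,N)\le C\epsilon^{-2}\min\{N,\Lambda\,n_\phi(\epsilon)\}.
$$

The term $N$ is attained by the full gradient of one group. The other term is attained by a fixed mini-batch in the first case and by Algorithm 1 in the second.

For the $\chi^2$ divergence we can also track the radius.

**Theorem 5.** Let $\phi(s)=(s-1)^2$. For $0<\rho\le1$, $N\ge4$ and $0<\epsilon\le1/8$,

$$
\mathcal W(\epsilon,N)\ \asymp\ \epsilon^2\mathcal Q(\epsilon,N)\ \asymp\ 1+\rho\min\{N,\rho\epsilon^{-2}\},
$$

with absolute constants. Moreover, $\mathcal W(0,N)\asymp1+\rho N$.

## 4 Examples

### 4.1 Cressie–Read Divergences

The Cressie–Read divergence of order $\nu\in\mathbb R$ has $\phi''(s)=s^{\nu-2}$. It satisfies Assumption 1, and $\phi''$ is monotone. For fixed $\rho$ and small $\epsilon$, Theorems 3 and 4 give the following orders.

| Divergence | Order of $\mathcal W$ and of $\epsilon^2\mathcal Q$ | Estimator for large $N$ |
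|---|---|---|
| $\nu<1$ (Hellinger, Burg) | $N$ | full gradient |
| $\nu=1$ (Kullback–Leibler) | $\min\{N,e^{\Theta(1/\epsilon)}\}$ | fixed mini-batch |
| $1<\nu\le2$ (including $\chi^2$) | $\min\{N,\epsilon^{-\nu/(\nu-1)}\}$ | fixed mini-batch |
| $\nu>2$ | $\min\{N,\epsilon^{-\nu/(\nu-1)}\}$, up to $\log^2(1/\epsilon)$ | Algorithm 1 |

For Kullback–Leibler balls, reading a whole group at each step is optimal until $N$ is exponential in $1/\epsilon$. For $\chi^2$, averaging robust losses costs $\Theta(\epsilon^{-4})$, which is polynomially more than the single-ball bound of Levy et al. For $\nu=3$, Algorithm 1 lowers the mini-batch guarantee of $O(\epsilon^{-4})$ to the near-optimal $\tilde O(\epsilon^{-7/2})$.

### 4.2 Unbiased Estimators

Letting $\epsilon\downarrow0$ in Theorem 3 gives $\mathcal W(0,N)=\Theta(N)$ at every fixed radius. In the worst case, therefore, no unbiased estimator improves on the full gradient by more than a constant factor in this measure.

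This does not contradict the variance theorem of Ghosh and Squillante, which has further hypotheses. It assumes an $O(1/M-1/N)$ variance bound for subsampled gradients, which we do not impose. It also assumes $\rho<\bar\rho(N,\phi)$, where $\bar\rho=1/(N-1)$ for $\chi^2$, although their main experiments use $\rho=0.1$. Theorem 5 shows that this threshold has the right order. For $\rho\le1$ and without further assumptions on the data, bounded cost and variance are achievable exactly when $\rho=O(1/N)$.

They also exclude parameters at which all losses coincide. That exclusion alone does not affect our lower bounds. Every group in our hard instances contains two points with identical loss functions. Adding known, distinct, arbitrarily small constants to the losses removes all such parameters and changes $F$ by an arbitrarily small amount.

### 4.3 Summary

For divergences with monotone curvature, SGD with a stateless estimator is an optimal method for (1), up to logarithms and constant rescalings of $\epsilon$. The cost of that estimator is governed by $\min\{N,n_\phi(\epsilon)\}$. We leave open the factor $\log^2(1/\epsilon)$ and the exact complexity for $J\ll\epsilon^{-2}$. The lower bound on $\mathcal W$ applies to a single ball, whereas the lower bound on $\mathcal Q$ uses many.

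## References

J. Blanchet and P. Glynn (2015). Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference*.

J. Duchi and H. Namkoong (2021). Learning models with uniform performance via distributionally robust optimization. *Annals of Statistics* 49(3).

S. Ghosh and M. S. Squillante (2020). Unbiased gradient estimation for distributionally robust learning. arXiv:2012.12367.

M. Giles (2008). Multilevel Monte Carlo path simulation. *Operations Research* 56(3).

Y. Hu, S. Zhang, X. Chen and N. He (2020). Biased stochastic gradient descent for conditional stochastic optimization. arXiv:2002.10790.

D. Levy, Y. Carmon, J. Duchi and A. Sidford (2020). Large-scale methods for distributionally robust optimization. *NeurIPS*. arXiv:2010.05893.

Y. Li (2026). Sample average approximation for distributionally robust optimization with $\phi$-divergences. arXiv:2604.10855.

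Z.-H. Qiu, Q. Hu, Z. Yuan, D. Zhou, L. Zhang and T. Yang (2023). Not all semantics are created equal: contrastive self-supervised learning with automatic temperature individualization. *ICML*.

B. Wang and T. Yang (2025). A near-optimal single-loop stochastic algorithm for convex finite-sum coupled compositional optimization. *ICML*. arXiv:2312.02277.

## Appendix A: Algorithm and Analysis

### A.1 Proof of Proposition 1

At step $i$, call the estimator at $\theta_i$ on a uniformly random group, and set $\theta_{i+1}=\Pi_\Theta(\theta_i-\gamma G_i)$. Let $\theta^*$ minimize $F$. Averaging (2) over the groups and expanding the square gives

$$
2\gamma\,\mathbb E[F(\theta_i)-F(\theta^*)-\epsilon]
\le\mathbb E\|\theta_i-\theta^*\|^2-\mathbb E\|\theta_{i+1}-\theta^*\|^2+\gamma^2\bar V.
$$

Sum over $t$ steps with $\gamma=2/\sqrt{\bar Vt}$. The average iterate has expected error at most $\epsilon+2\sqrt{\bar V/t}$. Take $t=\lceil4\bar V/\epsilon^2\rceil\le5\bar V/\epsilon^2$. The expected number of queries is at most $t\bar T$. ∎

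### A.2 Proof of Theorem 2

Let $I_1,\dots,I_M$ be the sampled indices, let $\hat w$ be optimal for the sample, and let $U$ be a uniform position in it. By Jensen's inequality, the weights $\bar w_i=\mathbb E[\hat w_U\mid I_U=i]$ are feasible for the full group. They satisfy $\langle\bar wz\rangle=\mathbb E\hat R_M$, so $\mathbb E\hat R_M\le R$.

For the other direction, sort the losses in decreasing order. By rearrangement, there are optimal weights $w$ that are nonincreasing. View $w$ as a step function on $[0,1]$, and put $\sigma(s)=\int_0^sw$ and $e(s)=\sigma(s)-s$. Then $e$ is concave and vanishes at $0$ and $1$, so $e\ge0$. Jensen's inequality gives $e\le\omega$.

Let $S(y)$ and $\hat S(y)$ be the fractions of losses exceeding $y$ in the group and in the sample. Give the $i$th largest sampled loss the weight $M[\sigma(i/M)-\sigma((i-1)/M)]$. These weights are feasible by Jensen's inequality, so

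$$
R=\int_0^1\sigma(S(y))\,dy,\qquad \hat R_M\ge\int_0^1\sigma(\hat S(y))\,dy.
$$

Fix $y$ and put $s=S(y)$. Since $M\hat S$ is binomial with mean $Ms$, it suffices to bound $e(s)-\mathbb Ee(\hat S)$ for $0<s<1$. This difference is at most $e(s)$. Concavity also gives

$$
e(x)\ge e(s)\Big[1-\frac{(s-x)_+}{s}-\frac{(x-s)_+}{1-s}\Big].
$$

At $x=\hat S$, both positive parts have expectation $\frac12\mathbb E|\hat S-s|\le\frac12\sqrt{s(1-s)/M}$. Hence the difference is also at most $e(s)/(2\sqrt{Ms(1-s)})$, which proves the bias bound.

For the last assertion, feasibility of $w$ and convexity of the losses give

$$
\hat R_M(\theta')\ge\hat R_M(\theta)-\epsilon'+\langle w\nabla l\rangle^\top(\theta'-\theta).
$$

Take expectations and apply the two bounds just proved. ∎

### A.3 Proof of Theorem 3

We first construct one group. Fix an integer $B$ with $2\le B\le N/2$. Choose $B$ disjoint blocks, each containing $2\lfloor N/(2B)\rfloor$ of the $N$ points. Each block is a fraction $p\in[1/(2B),1/B]$ of the data.

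Let $f$ equal $+1$ on half of each block, $-1$ on the other half, and $0$ outside the blocks. When $A$ is a block or the empty set, put $f_A=f\mathbf 1_{A^c}$. Then

$$
\langle f_A\rangle=0,\qquad \langle f_A^2\rangle\ge(B-1)p\ge1/4.
$$

Fix $b\in(0,1/4]$ with $\phi(1\pm4b)\le\rho$. For $0<v\le\omega(p)$, set $H=v/\omega(p)\le1$ and

$$
r_A(t)=\max_{w\text{ feasible}}\big\langle w\,(tf_A+H\mathbf 1_A)\big\rangle-\frac{bt}2,\qquad t\in\mathbb R.
$$

Write $r_0$ for this function when $A=\emptyset$. By symmetry it is the same for all blocks $A$, and we then write $r_1$. We have $r_0(0)=0$ and $r_1(0)=Hp+v$. Moreover,

$$
r_0(t)\ge\frac{b|t|}2,\qquad
r_1(t)\ge Hp+\frac{b|t|}2,\qquad
r_1(t)\ge r_1(0)-\frac{b|t|}2. \tag{6}
$$

The first two bounds use the feasible weights $1+4b\operatorname{sgn}(t)f_A$. The third uses a maximizer at $t=0$ that is constant on $A^c$. Thus $r_0$ is minimized at $0$, and $r_1$ is minimized in $[-2v/b,2v/b]$. The next lemma shows that $0$ is far from optimal for $r_1$.

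**Lemma 6.** There is $\alpha>0$, independent of $N$, $B$ and $v$, such that $\min r_1\le r_1(0)-\alpha v$. For $\phi(s)=(s-1)^2$ and $\rho\le1$, one can take $b=\sqrt\rho/4$ and $\alpha=1/128$.

*Proof.* Put $h=p+\omega(p)$, so that $r_1(0)=Hh\ge v$. We claim that, for some constant $\zeta\in(0,1)$, every feasible $w$ satisfies

$$
\langle wf_A\rangle\ge b/4\quad\Longrightarrow\quad\langle w\mathbf 1_A\rangle\le(1-\zeta/2)h. \tag{7}
$$

Suppose $\langle wf_A\rangle\ge b/4$. The sets $\{f_A=1\}$ and $\{f_A=-1\}$ have equal mass, between $1/8$ and $1/2$. The averages $s_+$ and $s_-$ of $w$ over them therefore satisfy $0\le s_\pm\le8$ and $s_+-s_-\ge b/2$. Replace $w$ on both sets by $(s_++s_-)/2$. By Jensen's inequality, this lowers $\langle\phi(w)\rangle$ by at least

$$
\tfrac18\Big[\phi(s_+)+\phi(s_-)-2\phi\big(\tfrac{s_++s_-}2\big)\Big].
$$

This expression is positive and lower semicontinuous on the compact range of $(s_+,s_-)$. It is therefore at least a constant $\delta\in(0,\rho]$.

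Put $y=\langle w\mathbf 1_A\rangle$, and note that $1-y\ge\langle wf_A\rangle\ge b/4$. Multiply the modified weights by $1+\zeta$ on $A$ and by $1-\zeta y/(1-y)$ off $A$. Their mean remains $1$. By (4), they are feasible provided that

$$
(1-4\zeta/b)^{-\kappa}(1+\rho-\delta)\le1+\rho.
$$

This holds for a small constant $\zeta\in(0,b/8]$. Feasibility gives $(1+\zeta)y\le h$, which proves (7).

Now take $t=\zeta v/4$. If $\langle wf_A\rangle<b/4$, the objective defining $r_1(t)$ is at most $Hh-bt/4$. Otherwise (7) bounds it by $t+Hh-\zeta v/2=Hh-t$. So $\alpha=b\zeta/16$ works.

For $\chi^2$ with $\rho\le1$, we have $\omega(p)=\sqrt{\rho p(1-p)}$ because $p\le1/2$. Put $s=H\sqrt{p(1-p)}$, so that $v=4bs$. Since $f_A$ is orthogonal to $\mathbf 1_A-p$, Cauchy–Schwarz gives

$$
r_1(t)\le Hp+4b\sqrt{t^2+s^2}-\frac{bt}2\le r_1(0)+\frac{2bt^2}s-\frac{bt}2.
$$

At $t=s/8$, the right side equals $r_1(0)-v/128$. ∎

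**Lemma 7.** Let $v=64\epsilon/\alpha$. If $v\le\min\{\omega(p),b/2\}$, then

$$
\mathcal Q(\epsilon,N)\ge\frac{3Bb^2}{64v^2}.
$$

*Proof.* Let $d=J=\lfloor b^2/(4v^2)\rfloor\ge b^2/(8v^2)$, and let $\Theta$ be the unit ball. Independently for each $j$, let $A_j$ be empty with probability $1/2$ and a uniformly random block otherwise. Define

$$
l(\theta,\xi_{j,i})=\frac12+\frac14\Big[\theta_j\Big(f_{A_j}(i)-\frac b2\Big)+H\mathbf 1_{A_j}(i)\Big].
$$

These affine losses are admissible, and $F(\theta)=\frac12+\frac1{4J}\sum_jr_{A_j}(\theta_j)$. The vector of coordinatewise minimizers lies in $\Theta$, because $J(2v/b)^2\le1$.

Given the output $\hat\theta$, guess that $A_j\ne\emptyset$ exactly when $|\hat\theta_j|>\alpha v/b$. By (6) and Lemma 6, a wrong guess implies $r_{A_j}(\hat\theta_j)-\min r_{A_j}\ge\alpha v/2$. Therefore

$$
F(\hat\theta)-\min F\ge\frac{8\epsilon}{J}\,\#\{\text{wrong guesses}\}. \tag{8}
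$$

Let $T_j$ count the queries to group $j$. Fix the algorithm's randomness and all other groups. The run with $A_j=\emptyset$ touches at most $T_j$ blocks of group $j$. Replacing $A_j$ by any untouched block leaves the entire run unchanged. Averaging, we obtain

$$
\mathbb P(\text{guess }j\text{ is wrong})
\ge\frac12\Big(1-\frac{\mathbb E[T_j\mid A_j=\emptyset]}B\Big)
\ge\frac12-\frac{\mathbb ET_j}B.
$$

If the algorithm has expected error at most $\epsilon$, then (8) forces $\sum_j\mathbb ET_j\ge3BJ/8$. ∎

To finish the proof of the theorem, let $v=64\epsilon/\alpha$. Take $\epsilon$ small enough that $v\le b/2$, $\phi(1-2v)\le\rho/2$ and $n_\phi(2v)\ge4$. Set

$$
B=\big\lfloor\tfrac12\min\{N,n_\phi(2v)\}\big\rfloor.
$$

Then $1/p\le2B\le n_\phi(2v)$, so convexity gives

$$
p\,\phi(1+v/p)\le\tfrac p2\,\phi(1+2v/p)\le\rho/2.
$$

Also $(1-p)\phi(1-v/(1-p))\le\phi(1-2v)\le\rho/2$. Hence $\omega(p)\ge v$, and Lemma 7 gives the bound on $\mathcal Q$. Proposition 1 then gives the bound on $\mathcal W$. ∎

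### A.4 Proof of Theorem 4

By Proposition 1 it suffices to bound $\mathcal W$. The full gradient gives $\mathcal W\le N$, so we may assume that $n:=n_\phi(\epsilon)$ is finite. Then $\phi(1+n\epsilon)=n\rho$. We use the identity

$$
\frac{\phi(1+x)}{x^2}=\int_0^1(1-u)\,\phi''(1+ux)\,du,\qquad x>0. \tag{9}
$$

**Nonincreasing $\phi''$.** The ratio (9) is nonincreasing and at most $\phi''(1)/2$. In particular, $n\ge2\rho/(\phi''(1)\epsilon^2)$. We bound $\omega$ in three ranges.

- If $s\le1/n$, then $s\phi(1+\epsilon/s)\ge\rho$, so $\omega(s)\le\epsilon$.
- If $1/n<s\le1/2$, put $y=\epsilon\sqrt{ns}$. Since $y/s\le n\epsilon$, monotonicity of (9) gives $s\phi(1+y/s)\ge\rho$. So $\omega(s)\le\epsilon\sqrt{ns}$.
- If $s>1/2$, we use $\omega(s)\le1-s$.

It follows that $\eta_M\le\epsilon$ for $M=\lceil\max\{n,\epsilon^{-2}\}\rceil\le Cn$. The mini-batch gradient has norm at most $1$, so Theorem 2 gives $\mathcal W(\epsilon,N)\le Cn$.

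**Nondecreasing $\phi''$.** Assume $\epsilon\le\min\{1/2,\rho/\phi(2)\}$, so that $n\ge1/\epsilon$. In this case $\phi(0)$ and $\phi'(0)$ are finite. By (9), we have $s^2\le C(1+\phi(s))$ and $\omega(s)\le\min\{C\sqrt s,1-s\}$. Hence $\eta_M\le CM^{-1/2}$.

Let $\psi$ be the inverse of $\phi'$ on $[\phi'(0),\infty)$, extended by zero to the left. It is continuous and nondecreasing, and it is concave on $[\phi'(0),\infty)$.

For a list of losses $z$ and a slope $\beta>0$, put $w^\beta=\psi(\beta z-a)$, where $a$ is chosen so that $\langle w^\beta\rangle=1$. By the optimality conditions, $w^\beta$ is the unique maximizer of $\beta\langle wz\rangle-\langle\phi(w)\rangle$ over nonnegative weights of mean one. Hence $D(\beta):=\langle\phi(w^\beta)\rangle$ is continuous and nondecreasing. Comparison with $w\equiv1$ gives $D(\beta)\le\beta$.

The optimality conditions for (5) show that the barrier weights are $w^\beta$, where $\beta$ is the unique root of

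$$
D(\beta)+\epsilon\beta=\rho. \tag{10}
$$

Thus $\rho/2\le\beta\le\rho/\epsilon$. These weights are feasible, and every feasible $w$ satisfies

$$
\langle wz\rangle\le\langle w^\beta z\rangle+\frac{\rho-D(\beta)}\beta=\langle w^\beta z\rangle+\epsilon. \tag{11}
$$

We shall use the following fact twice. There are constants $\bar s\ge1$ and $c_0>0$ such that, for $w\ge0$,

$$
\langle w\rangle\ge\tfrac34\ \text{ and }\ \langle\phi(w)\rangle\le2\rho+\phi(0)
\quad\Longrightarrow\quad
\big\langle\mathbf 1\{\tfrac12\le w\le\bar s\}\big\rangle\ge c_0. \tag{12}
$$

Indeed, $\langle w^2\rangle\le C$, so for large $\bar s$ the weights above $\bar s$ contribute at most $1/8$ to the mean. Those below $1/2$ contribute at most $1/2$. We may therefore take $c_0=1/(8\bar s)$.

The next two lemmas control changes in the slope $\beta$ and in the offset $a$.

**Lemma 8.** If $\beta<\beta'$ and $D(\beta)\le\rho$, then

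$$
\big\langle|w^{\beta'}-w^\beta|\big\rangle^2\le C\,\big(D(\beta')-D(\beta)\big)\,\frac{\beta'-\beta}{\beta'}.
$$

*Proof.* Write the two weight vectors as $w=\psi(u)$ and $w'=\psi(u')$, and assume they differ. Put $\lambda=\beta'/\beta$ and $\mu=\min\{1,\lambda-1\}$, so that $\mu\le2(\beta'-\beta)/\beta'$.

Since $u$ and $u'$ are affine in $z$, there is a scalar $u_0$ with $u'-u_0=\lambda(u-u_0)$. The two means are equal, so some weight strictly decreases. At that point $\phi'(0)<u<u_0$, and hence $u_0>\phi'(0)$.

The weights increase on $\mathcal U=\{u>u_0\}$, where $\phi'(w)=u$ and $\phi'(w')=u'$. Elsewhere $w'\le w\le\psi(u_0)$. Consequently,

$$
\langle|w'-w|\rangle=2\langle(w'-w)\mathbf 1_{\mathcal U}\rangle,
\qquad
\Gamma:=D(\beta')-D(\beta)=\Big\langle\int_w^{w'}(\phi'(s)-u_0)\,ds\Big\rangle,
$$

and every integral in the last average is nonnegative. It suffices to show that $\langle|w'-w|\rangle^2\le C\mu\Gamma$.

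Suppose first that $u_0\ge\phi'(1/4)$, and put $m=\phi''(1/4)$. On $\mathcal U$ we have $w\ge1/4$, so the integral is at least $m(w'-w)^2/2$. It is also at least

$$
(u-u_0)(w'-w)=\frac{(u'-u)(w'-w)}{\lambda-1}\ge\frac{m(w'-w)^2}{\lambda-1}.
$$

It is therefore at least $m(w'-w)^2/(2\mu)$. Cauchy–Schwarz gives $\langle|w'-w|\rangle^2\le8\mu\Gamma/m$.

Suppose instead that $u_0<\phi'(1/4)$. On $\mathcal U$, concavity gives $w'-\psi(u_0)\le\lambda(w-\psi(u_0))$, so $w'\le\lambda w$. Together with the trivial bound $2$, this gives $\langle|w'-w|\rangle\le2\mu$.

Put $c_1=\phi'(1/2)-\phi'(1/4)>0$. At a point with $w\in[1/2,\bar s]$, we have $u-u_0\ge c_1$ and $u'-u\ge c_1\mu$. Hence

$$
w'-w\ge\min\{1,\ c_1\mu/\phi''(\bar s+1)\}\ge c_2\mu
$$

for a constant $c_2>0$. By (12), $\Gamma\ge c_0c_1c_2\mu$. Therefore $\langle|w'-w|\rangle^2\le4\mu^2\le C\mu\Gamma$. ∎

**Lemma 9.** Let $w=\psi(\beta z-a)$ for an arbitrary offset $a$. Suppose that $\langle\phi(w)\rangle\le2\rho$ and $X:=|\langle w\rangle-1|\le1/4$. Then

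$$
\langle|w^\beta-w|\rangle=X,\qquad |D(\beta)-\langle\phi(w)\rangle|\le CX.
$$

*Proof.* In some order, the vectors $w$ and $w^\beta$ are $w^-=\psi(u)$ and $w^+=\psi(u+h)$ for a scalar $h\ge0$. Their difference has constant sign, which gives the first claim. Levy et al. (2020) use this observation for penalized objectives.

We have $\langle w^-\rangle\ge3/4$. Since $0\le w^-\le w$, convexity gives $\langle\phi(w^-)\rangle\le2\rho+\phi(0)$. By (12), some point with $w^-\in[1/2,\bar s]$ has $w^+-w^-\le X/c_0$. By concavity, $\psi(x+h)-\psi(x)\le X/c_0$ for every $x\ge\phi'(\bar s)$.

At points with $w^-\le\bar s$, it follows that $w^+\le\bar s+1/c_0$. As $\phi'$ is bounded on $[0,\bar s+1/c_0]$, these points contribute at most $CX$ to $\langle|\phi(w^+)-\phi(w^-)|\rangle$.

At the remaining points, $w^+-w^-\le X/c_0$ and $1\le w^-\le w^+\le Cw^-$. Assumption 1 and (4) give $\phi'(w^+)\le C(1+\phi(w^-))$. These points contribute at most $CX\langle1+\phi(w^-)\rangle\le CX$. ∎

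We now compare a sample with its halves. As in the analysis of Ghosh and Squillante, the starting point is to restrict the weights of the larger problem to a subsample.

**Lemma 10.** Let $\mathcal M$ be any list of even size $M$, and let $\mathcal H$ be a uniformly random half of it. Let $w$ and $\tilde w$ be their respective barrier weights. Then

$$
\mathbb E\,\langle|w-\tilde w|\rangle_{\mathcal H}^2\le Cn/M.
$$

*Proof.* Let $\beta$ and $\tilde\beta$ be the two slopes. Some entry of $w$ is at most $1$, and $\beta z-a\le0$ at that point. As the losses lie in $[0,1]$, we have $\beta z-a\le\beta$ everywhere. Any weight $1+x>1$ therefore satisfies

$$
\phi(1+x)\le x\phi'(1+x)\le\beta x\le\rho x/\epsilon.
$$

By (3), $x\le\epsilon n$, and so $\phi(1+x)\le\beta\epsilon n$. Weights below $1$ have $\phi(w)\le\phi(0)$, and $\beta\epsilon n\ge\rho/2$. Thus $\max\phi(w)\le C\beta\epsilon n$.

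Put $X=|\langle w\rangle_{\mathcal H}-1|$ and $Y=|\langle\phi(w)\rangle_{\mathcal H}-\langle\phi(w)\rangle_{\mathcal M}|$. The mean of a vector $y$ over a random half has variance at most $\langle y^2\rangle_{\mathcal M}/(M-1)$. Since $\langle\phi(w)\rangle_{\mathcal M}\le\rho$, we get

$$
\mathbb EX^2\le C/M,\qquad \mathbb EY^2\le C\beta\epsilon n/M. \tag{13}
$$

If $X>1/4$, then $\langle|w-\tilde w|\rangle_{\mathcal H}\le3\le12X$.

If $X\le1/4$, apply Lemma 9 on $\mathcal H$, where $\langle\phi(w)\rangle_{\mathcal H}\le2\rho$. Together with (10) for $\mathcal M$, it gives

$$
\langle|w-w_{\mathcal H}^\beta|\rangle_{\mathcal H}=X,
\qquad
Z:=|D_{\mathcal H}(\beta)+\epsilon\beta-\rho|\le Y+CX.
$$

Now $D_{\mathcal H}(\tilde\beta)+\epsilon\tilde\beta=\rho$, and both terms on the left are nondecreasing in the slope. Hence

$$
|D_{\mathcal H}(\beta)-D_{\mathcal H}(\tilde\beta)|\le Z,\qquad |\beta-\tilde\beta|\le Z/\epsilon.
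$$

At the smaller of the two slopes, $D_{\mathcal H}\le\rho$. Lemma 8 therefore gives $\langle|w_{\mathcal H}^\beta-\tilde w|\rangle_{\mathcal H}^2\le CZ^2/(\epsilon\beta)$.

Combining the two cases with (13), we conclude that

$$
\mathbb E\,\langle|w-\tilde w|\rangle_{\mathcal H}^2
\le C\,\mathbb EX^2+\frac{C\,\mathbb E(X^2+Y^2)}{\epsilon\beta}
\le\frac{C(1+\epsilon^{-1}+n)}M\le\frac{Cn}M.\qquad∎
$$

To finish, choose $K=O(\log(1/\epsilon))$ with $\eta_{2^K}\le\epsilon$. A singleton has barrier weight $1$, so the expectations in Algorithm 1 telescope to $\mathbb EG=\mathbb E\hat g(\mathcal M)$ with $|\mathcal M|=2^K$. By (11) and Theorem 2, $G$ is a $2\epsilon$-estimator.

The correction $\Delta_k$ is the average of $\langle(w-\tilde w)\nabla l\rangle_{\mathcal H}$ over the two halves $\mathcal H$. Exchangeability and Lemma 10 give $\mathbb E\|\Delta_k\|^2\le Cn2^{-k}$. Consequently,

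$$
\mathbb ET\le1+2K,\qquad
\mathbb E\|G\|^2\le2+2\sum_{k=1}^K\frac{\mathbb E\|\Delta_k\|^2}{q_k}\le CnK.
$$

Thus $\mathcal W(2\epsilon,N)\le CnK^2$. ∎

### A.5 Proof of Theorem 5

All constants here are absolute. By Proposition 1, it suffices to bound $\mathcal W$ from above and to bound $\mathcal Q$ from below for $\epsilon\le1/4$.

For the upper bound, let $\mathcal M$ consist of $M=\lceil\rho/(4\epsilon^2)\rceil$ independent uniform samples, or of the whole group if $N\le M$ or $\epsilon=0$. Let $w$ be optimal on $\mathcal M$. Independently draw a uniform point $\xi$ and a Bernoulli$(\rho)$ variable $I$. Return

$$
G=\nabla l(\theta,\xi)+\frac I\rho\,\langle(w-1)\nabla l\rangle_{\mathcal M},
$$

querying $\mathcal M$ only when $I=1$. Then $\mathbb EG=\mathbb E\langle w\nabla l\rangle_{\mathcal M}$. This is an exact subgradient when $\mathcal M$ is the whole group, and it satisfies (2) by Theorem 2 otherwise. Cauchy–Schwarz gives $\|\langle(w-1)\nabla l\rangle_{\mathcal M}\|^2\le\rho$, so $\mathbb E\|G\|^2\le4$. Finally,

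$$
\mathbb ET=1+\rho|\mathcal M|\le2+\rho\min\{N,\rho\epsilon^{-2}\}.
$$

For the lower bound, we first recall the standard argument for $\mathcal Q=\Omega(\epsilon^{-2})$. Let $d=J=\lfloor1/(16\epsilon^2)\rfloor$, and let $\Theta$ be the unit ball. Give every point in group $j$ the loss $(1+s_j\theta_j)/2$, where the $s_j$ are independent uniform signs. The signs of unqueried groups are independent of the transcript, so $\mathbb E\sum_js_j\hat\theta_j\ge-\sqrt{\mathbb ET}$. The expected error is therefore at least $(\sqrt J-\sqrt{\mathbb ET})/(2J)$. This forces $\mathbb ET\ge J/4$.

Now take $b=\sqrt\rho/4$, $\alpha=1/128$ and $v=64\epsilon/\alpha$. If $\rho<64v^2$, then $\rho^2\epsilon^{-2}=O(1)$, and the preceding bound suffices. Otherwise $v\le b/2$, and we set

$$
B=\big\lfloor\min\{N/2,\ \rho/(4v^2)\}\big\rfloor\ge2.
$$

Then $\omega(p)^2=\rho p(1-p)\ge\rho/(4B)\ge v^2$. Lemma 7 yields

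$$
\mathcal Q(\epsilon,N)=\Omega\big(\rho\,\epsilon^{-2}\min\{N,\rho\epsilon^{-2}\}\big).
$$

The two lower bounds together give the claimed order. The lower bound for $\mathcal W(0,N)$ follows from $\mathcal W(0,N)\ge\mathcal W(\epsilon,N)$ by letting $\epsilon\downarrow0$. ∎
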